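# Spread of Content without Feedback in Opportunistic Networks with Independent Meetings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spread of one item of content in a finite mobile network whose nodes meet independently, with known but arbitrary time-varying probabilities. We ask how closely nodes that receive no feedback can imitate a central controller that observes every meeting. Suppose that the controller's copies travel at most $H$ hops, and fix $\epsilon>0$. We construct a protocol driven only by headers that arrive with the content. If meetings are $O(\log^4 H)$ times more frequent, it serves every node, by every deadline, with at least $1-\epsilon$ times the controller's probability. Each node is at most $\exp(O(\log^3H))$ times as likely to receive a copy. Neither factor depends on the number of nodes, the meeting probabilities or the horizon.

With a speed-up of $O(H)$ the copy overhead falls to $O(H)$, which is the optimal order in the worst case. In contrast, time-threshold and other memoryless rules can have unbounded overhead at any fixed speed-up, already for $H=4$. The upper bounds extend to evolving interest in the content, provided that the interest is unaffected by copying and is broadcast to the nodes.

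## 1 Introduction

In an opportunistic network, a node that carries content must decide at each meeting whether to hand over a copy. Copies given to uninterested nodes (*relays*) are costly, but they help to reach the interested nodes (*destinations*). The right decision depends on how the other copies have fared, and a disconnected node cannot observe this.

The usual remedy is a fluid limit. In a large, well-mixed population the number of copies is predictable, so a timer can replace feedback. This argument does not apply when there are few copies, or when the content must pass through bottlenecks. In this paper we bound the cost of doing without feedback in an arbitrary finite network with independent meetings.

*Literature Survey:* Venkatramanan and Kumar [1] model the joint spread of interest and content in a homogeneous population. They prove that a time-threshold rule is optimal for the fluid limit, and treat its use in the finite system as a heuristic. For fixed destinations and a common meeting rate, Singh et al. [2] prove that such a rule is asymptotically as good as closed-loop control. Related results assume a mean-field limit [3], [4], or convex costs and weak interactions [5]. For arbitrary meeting rates, optimal decentralized forwarding is known for one copy and one destination [6]. We know of no comparable guarantee for feedback-free multi-copy protocols on arbitrary networks.

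Our bounds depend on the hop count, which is small in measured contact traces [7]. We compensate for missing information by extra speed, as is done in online scheduling [8].

Our basic sampling step adapts the path rounding of Garg, Konjevod and Ravi [9] and Rothvoß [10], with a weighted second moment as in Lyons [11]. In those works, distinct branches use independent randomness. Here they can merge and then depend on the same meetings. The main new ingredient is a recursive protocol that deals with this dependence. Its analysis uses an extremal choice in the spirit of the spread arguments of [12], [13]. Those arguments can show that a route exists, but they do not bound the number of copies needed to find it.

*Contributions:* Consider any centralized policy with hop count at most $H$, and a fixed loss $\epsilon$ in delivery probability.

1. Our main result is that the policy can be emulated without feedback, for all nodes and deadlines at once, with speed-up $O(\log^4H)$ and copy overhead $\exp(O(\log^3H))$.
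2. A simpler protocol has speed-up $O(H)$ and overhead $O(H)$. On some time-varying networks, overhead $\Omega(H)$ is necessary at any given speed-up.
3. Both protocols accommodate a broadcast interest process that is unaffected by copying, including slotted versions of those in [1].
4. For memoryless rules, no bound on the overhead in terms of $H$ and the speed-up holds on all time-varying networks.

We do not bound header length or computation, and we do not claim that the overhead in the main result is optimal.

*Outline:* Section 2 gives the model. Section 3 constructs the protocols, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2 Content Spread: The Model

### 2.1 System Evolution

There are finitely many nodes, and time slots $1,\dots,T$. Some nodes, the *sources*, hold the content initially. In slot $t$ the pair $\{u,v\}$ meets with probability $\lambda_{uv}(t)\in[0,1]$, independently over pairs and slots. A node that holds the content at the start of a slot may copy it to any nodes that it meets in that slot. Nodes keep the content.

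A *centralized policy* $\pi$ chooses the copies in slot $t$ after observing all meetings up to and including that slot. It may randomize, and it gives each node at most one copy. It has *hop count at most $H$*, where $H\ge1$, if no copy is more than $H$ transmissions from a source. Let $p_v(t)$ be the probability that $v$ holds the content at the end of slot $t$ under $\pi$.

### 2.2 The Emulation Problem

A protocol is *feedback-free* if a holder's decisions depend only on the clock, its own meetings and coins, and the headers that it has received. Headers are sent only along with the content, possibly to a node that already holds it. The protocol may be designed with knowledge of $\lambda$ and $\pi$.

At *speed $s$*, each slot consists of $s$ independent rounds, each with the meeting probabilities of that slot. The content still moves at most one hop per slot. If $\lambda$ does not depend on $t$, speed $s$ is obtained simply by taking $s$ times as long.

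**Definition 1.** A protocol is an *$(s,A,\epsilon)$-emulation* of $\pi$ if, at speed $s$, for all $v$ and $t$,

$$
\mathbb P(v\text{ holds the content after slot }t)\ge(1-\epsilon)p_v(t),
$$

$$
\mathbb P(v\text{ ever holds the content})\le A\,p_v(T).
$$

We call $A$ the *overhead*. It bounds the increase in expected copying cost for every assignment of nonnegative costs to the nodes.

### 2.3 Lineages

A *contact* is a triple $e=(u,v,t)$ with $\lambda_e:=\lambda_{uv}(t)>0$. It represents a possible copy from $u$ to $v$. A *lineage* is a path of at most $H$ contacts, in strictly increasing slots, that starts at a source and then visits distinct non-source nodes. We write $\beta\preceq\gamma$ if $\beta$ is a prefix of $\gamma$, and $f(\gamma)$ for the last contact of $\gamma$.

A *point* is a pair $x=(v,t)$ with $0\le t\le T$. A lineage *ends at* $x$ if its last contact enters $v$ in a slot at most $t$. The empty lineage $\emptyset$ ends at every point whose node is a source. For $e=(u,v,t)$, put $e^-=(u,t-1)$.

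Let $\mu(\gamma)$ be the probability that $\pi$ makes all the copies in $\gamma$. We discard lineages with $\mu(\gamma)=0$, and write $\mu_\beta(\gamma)=\mu(\gamma)/\mu(\beta)$ for $\beta\preceq\gamma$.

**Lemma 1.** For all lineages $\beta$ and $\beta e$, and all points $x$,

$$\mu_\beta(\beta e)\le\lambda_e, \tag{1}$$

$$\sum_{\gamma\succeq\beta,\ \gamma\text{ ends at }x}\mu_\beta(\gamma)\le1. \tag{2}$$

For $\beta=\emptyset$ and $x=(v,t)$, the sum in (2) equals $p_v(t)$.

*Proof.* Whether $\pi$ uses $\beta$ is determined before the slot of $e$, so it is independent of that meeting. This gives (1). Since a node receives at most one copy, the lineages ending at $x$ are used on disjoint events. This gives the other two statements. ∎

Our upper bounds use no other property of $\pi$. We also write

$$G_\beta(v)=\sum_{\gamma\succ\beta,\ f(\gamma)\text{ enters }v}\mu_\beta(\gamma).$$

Thus $G_\beta(v)\le1$, and $G_\emptyset(v)=p_v(T)$ for a non-source $v$.

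## 3 Copying without Feedback

### 3.1 A Single Trial

Fix integers $C,K\ge1$. A *world* consists of $2C$ rounds in each slot, with $C$ rounds reserved for each direction of a pair. A contact is *open* in the world if its pair meets in one of the rounds reserved for it. Contacts are open independently, with probabilities $q_e=1-(1-\lambda_e)^C$. We have

$$q_e\ge\lambda_e,\qquad \frac1{q_e}-1\le\frac1{C\lambda_e}. \tag{3}$$

The second inequality follows from $(1-\lambda)^{-C}\ge1+C\lambda$, and is trivial when $\lambda_e=1$. For a set $S$ of contacts, $q(S)$ and $\lambda(S)$ denote products over $S$.

A *token tree* with root $\beta$ is a set of extensions of $\beta$, called *tokens*. It contains $\beta$, and every other token has a *parent* token that is a proper prefix of it. The *chain* of a token $z$ consists of $z$ and its ancestors. Put

$$R(z)=\{f(y):y\ne\beta\text{ is in the chain of }z\},\qquad 
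a(z)=\min\Big\{1,\frac{K\mu_\beta(z)}{q(R(z))}\Big\}.$$

If $y$ is the parent of $z$, then $\mu(z)\le q_{f(z)}\mu(y)$ by (1) and (3). Hence $a(z)\le a(y)$.

A *trial* uses one world, and gives each $z\neq\beta$ an independent coin with probability $a(z)/a(y)$ of heads. The token $z$ is *lucky* if all coins on its chain show heads and all contacts in $R(z)$ are open. Thus

$$\mathbb P(z\text{ is lucky})=a(z)q(R(z))\le K\mu_\beta(z). \tag{4}$$

### 3.2 The Recursive Protocol

The simplest token tree obtains each parent by deleting the last contact. Its weakness is that the copies may pass through many successive bottlenecks, whose fluctuations multiply. We therefore let a token skip any stretch that a lower-level protocol crosses reliably.

Given $0<\epsilon<1$, set

$$n=\lceil\log_2(H+1)\rceil,\qquad C=66(2n+1),\qquad K=5H(H+1)^{2n},$$

$$m=\Big\lceil\log_3\frac{(H+2)^n}{\epsilon}\Big\rceil,\qquad \epsilon_k=3^{-m}(H+2)^k .$$

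Then $\epsilon_n\le\epsilon$. Each level $1,\dots,n$ receives $m$ worlds, and all worlds use disjoint rounds.

We define protocols $\Pi_k(\beta)$ by induction on $k$. A run of $\Pi_k(\beta)$ starts at the last node of $\beta$, after the last slot of $\beta$. For $\beta=\emptyset$ it starts at the sources at time $0$. The protocol $\Pi_0(\beta)$ does nothing.

A run *visits* $x=(v,t)$ if $\beta$ ends at $x$, or if the run or one of its sub-runs transmits to $v$ by slot $t$. Write

$$\beta\Rightarrow_k x\quad\text{if}\quad \mathbb P(\Pi_k(\beta)\text{ visits }x)\ge1-\epsilon_k .$$

**The token tree of $\Pi_{k+1}(\beta)$.** The tokens are the extensions of $\beta$ by fewer than $2^{k+1}$ contacts. Parents are assigned in order of length. The parent of $z$ is a token with the shortest chain among those $y\prec z$ for which $y\Rightarrow_k f(z)^-$. Ties go to the shorter prefix. Deleting the last contact of $z$ always gives a candidate.

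**A run of $\Pi_{k+1}(\beta)$.** Perform one trial in each of the $m$ worlds of level $k+1$, as follows.

1. The token $\beta$ is created at the start.
2. Each created token $y$ starts a sub-run of $\Pi_k(y)$ with fresh coins.
3. Let $z$ be a child of $y$. Suppose that this sub-run visits $f(z)^-$, the contact $f(z)$ is open, and the coin of $z$ shows heads. Then the content is sent over $f(z)$, and $z$ is created.

The header of a transmission lists its token and the tokens of all the runs that enclose it, with their trials. The sender in step 3 can therefore check the conditions and toss the coin itself, so the protocol is feedback-free. Steps 1 and 2 also show that $\beta\Rightarrow_kx$ implies $\beta\Rightarrow_{k+1}x$.

### 3.3 The Main Result

**Theorem 1.** In the model of Section 2, let $\pi$ be any centralized policy with hop count at most $H$. The feedback-free protocol $\Pi_n(\emptyset)$ is an $(s,A,\epsilon)$-emulation of $\pi$, where

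$$s=132\,n(2n+1)m,\qquad A=\big(5m(H+1)^{2n+2}\big)^n .$$

For fixed $\epsilon$, we have $s=O(\log^4H)$ and $A=\exp(O(\log^3H))$ as $H\to\infty$.

*Proof.* The protocol uses $2Cnm=s$ rounds per slot. The overhead is bounded in Lemma 4 of Appendix B. We turn to delivery.

Let $\gamma\succeq\beta$ end at $x$. A *$k$-parse* of $(\beta,\gamma,x)$ is a sequence $\beta=y_0\prec\dots\prec y_\ell\preceq\gamma$ such that

$$y_{i-1}\Rightarrow_k f(y_i)^-\quad(1\le i\le\ell),\qquad y_\ell\Rightarrow_kx .$$

The sequence of all prefixes from $\beta$ to $\gamma$ is a parse. Let $d_k(\beta,\gamma,x)\le H$ be the least possible $\ell$. Define

$$\phi_k(\ell)=\Big(1+\frac{\ell}{2n}\Big)^{2(n-k)},\qquad 
M_k(\beta,x)=\sum_\gamma\mu_\beta(\gamma)\,\phi_k\big(d_k(\beta,\gamma,x)\big). \tag{5}$$

The sum is over the extensions of $\beta$ by fewer than $2^k$ contacts that end at $x$.

We show by induction that $M_k\le1$ everywhere. For $k=0$, only $\gamma=\beta$ can contribute, and it contributes $1$. Suppose that $M_k\le1$ with $k<n$, and let $\Lambda=\max_{\beta,x}M_{k+1}(\beta,x)>0$. Lemma 3 of Appendix B gives, for all $\beta$ and $x$,

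$$\mathbb P(\Pi_{k+1}(\beta)\text{ visits }x)\ge(1-\epsilon_{k+1})\frac{M_{k+1}(\beta,x)}{\Lambda}. \tag{6}$$

Take a pair $(\beta,x)$ that attains $\Lambda$. For this pair, (6) says that $\beta\Rightarrow_{k+1}x$. Hence $d_{k+1}(\beta,\gamma,x)=0$ for every $\gamma$ in the sum, and (2) gives $\Lambda\le1$. This completes the induction.

Finally, $\phi_n\equiv1$ and $H<2^n$, so $M_n(\emptyset,(v,t))=p_v(t)$. Inequality (6) with $k+1=n$ gives the required delivery probability. ∎

*Remarks:* The overhead bound also holds if repeated transmissions to the same node are all charged.

Since no constant depends on $T$, the theorem applies to independent Poisson meetings with bounded rates over a finite horizon. Cut time into short slots and discard lineages that have two contacts in one slot. Inequalities (1) and (2) persist, and the discarded probability tends to zero with the slot length. We obtain the same bounds, with loss $2\epsilon$, for any fixed finite set of deadlines. Speed $s$ now means that the rates are multiplied by $s$.

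### 3.4 Linear Overhead

Let $g\le1$ be the maximum of $G_\beta(v)$ over all lineages $\beta$ and all nodes $v$ from which $\pi$ copies with positive probability.

**Theorem 2.** In the model of Section 2, every centralized policy with hop count at most $H$ has a feedback-free $(s,A,\epsilon)$-emulation with

$$s=2m'\lceil5(1+gH)\rceil,\qquad A=5m'H,\qquad m'=\lceil\log_3(1/\epsilon)\rceil .$$

*Proof.* We use $m'$ independent trials on the tree of all lineages. See Appendix C. ∎

*Remarks:* For fixed $\epsilon$ the speed-up is always $O(H)$, and it is constant when $g=O(1/H)$.

The constraints (1) and (2) are linear in $\mu$. For $N$ nodes, one can therefore minimize expected copying cost, subject to delivery probabilities, by a linear program of size $(NT)^{O(H)}$. Its value is a lower bound for every centralized policy with hop count at most $H$. Both theorems apply to its solution, so the centralized control problem need not be solved.

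### 3.5 Joint Spread of Interest and Content

Let $\xi=(\xi_1,\dots,\xi_T)$ be a finite-valued process that determines who is interested at each time. We assume the following.

- Copying does not affect $\xi$.
- Given $\xi$, meetings are independent over pairs, slots and rounds, with probabilities in slot $t$ that depend only on $\xi_1,\dots,\xi_t$.
- The value $\xi_t$ is broadcast to the controller and to all nodes in time for the decisions of slot $t$.

The broadcast carries no feedback on the copies. Let $X(t)$ and $Y(t)$ be the numbers of destinations and relays that hold the content after slot $t$.

**Corollary 1.** Under these assumptions, Theorem 1, and Theorem 2 with $g$ replaced by $1$, hold conditionally on $\xi$. In particular, at the stated speeds,

$$\mathbb E X(t)\ge(1-\epsilon)\,\mathbb E_\pi X(t)\quad\text{for all }t,\qquad \mathbb E Y(T)\le A\,\mathbb E_\pi Y(T).$$

*Proof.* Lemma 1 holds conditionally on $\xi$. If $f(\gamma)$ lies in slot $t$, the conditional value of $\mu(\gamma)$ depends only on $\xi_1,\dots,\xi_t$. By induction on $k$, so do the rules of $\Pi_k$ up to slot $t$ and the relation $\Rightarrow_k$ for points up to slot $t$. The same is immediate for the protocol of Theorem 2. The nodes can therefore run the conditional protocols. Sum the conditional guarantees over destinations and over relays, and take expectations. ∎

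*Remark:* Threshold influence mediated by a server is independent of the meetings, so it is covered. For a slotted version of the SIR-SI model of [1], let $\xi_t$ list the recoveries and the meetings that passed influence. Those meetings have conditional probability one, and each serves for all rounds of its slot. The extra rounds carry content but no influence.

## 4 Lower Bounds

### 4.1 Effect of the Hop Count

Call a protocol *local* if information moves only through meetings. Nodes may share randomness in advance. They may also exchange arbitrary messages when they meet, whether or not they hold the content. Every feedback-free protocol is local.

**Theorem 3.** Let $L\ge2$ and $s\ge1$ be integers, and let $H=2L+1$. There is a time-varying network with a centralized policy of hop count $H$ and $g\le1/(2L)$, such that every local $(s,A,\epsilon)$-emulation of the policy has

$$A\ge(1-\epsilon)\frac{H-3}{12}.$$

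*Proof.* The controller keeps one relay per generation, whereas a local protocol must sustain a branching process. See Appendix D. ∎

Thus the overhead in Theorem 2 has the optimal order in $H$.

### 4.2 Effect of Memory

Call a protocol *memoryless* if a holder copies at each meeting by an independent coin whose bias depends only on the two nodes and the time. The table of biases may be drawn at random in advance. This class includes time-threshold rules, even with a separate threshold for every pair.

**Theorem 4.** For every integer $s\ge1$ and every $A\ge1$, there is a time-varying network with a centralized policy of hop count $4$ that has no memoryless $(s,A,1/2)$-emulation.

*Proof.* In the network of Appendix E, a holder needs to know which route brought it the content. ∎

By Theorem 2, the same policies have feedback-free $(50,20,1/2)$-emulations.

## 5 Conclusions

When meetings are independent and their probabilities are known, the cost of giving up central control is bounded in terms of the hop count alone. For a fixed loss in delivery probability, a polylogarithmic speed-up suffices with quasi-polynomial overhead. A linear speed-up suffices with linear overhead, which is the optimal order. Timers give no such guarantee on general time-varying networks.

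Two questions remain open here. We do not know whether polynomial overhead is possible at polylogarithmic speed. We have also proved no upper bound at speed one.

## Appendix A: The Second Moment of a Trial

Consider a trial with root $\beta$. Let $\nu$ be a probability distribution on a set of lineages, and assign to each such $\gamma$ a token $z(\gamma)$. By the chain of $\gamma$ we mean that of $z(\gamma)$, and we write $R(\gamma)=R(z(\gamma))$. For a token $y$ and a set $S$ of contacts, put

$$\nu(y,S)=\nu\{\gamma:\ y\text{ is in the chain of }\gamma,\ S\subseteq R(\gamma)\setminus R(y)\},$$

$$V(y)=\sum_S\frac{\nu(y,S)^2}{C^{|S|}\lambda(S)} .$$

Note that $\nu(\beta,\emptyset)=1$ and $\sum_{y\ne\beta}\nu(y,\emptyset)\le H$.

**Lemma 2.** The probability that some $z(\gamma)$ is lucky is at least

$$\Big(V(\beta)+\frac1K\sum_{y\ne\beta}\frac{V(y)}{\mu_\beta(y)}\Big)^{-1}.$$

*Proof.* Let $I_\gamma$ indicate that $z(\gamma)$ is lucky, and put $Z=\sum_\gamma\nu(\gamma)I_\gamma/\mathbb EI_\gamma$. Then $\mathbb EZ=1$, so $\mathbb P(Z>0)\ge1/\mathbb EZ^2$.

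For two lineages $\gamma,\gamma'$, let $y$ be the last common token of their chains, and let $B=R(\gamma)\cap R(\gamma')\supseteq R(y)$. By the definition of $a$,

$$\frac{\mathbb E[I_\gamma I_{\gamma'}]}{\mathbb EI_\gamma\,\mathbb EI_{\gamma'}}=\frac1{a(y)q(B)}
\le\frac1{q(B)}+\frac{\mathbf 1\{y\ne\beta\}}{K\mu_\beta(y)\,q(B\setminus R(y))}.$$

For any set $B'$ of contacts, (3) gives

$$\frac1{q(B')}=\sum_{S\subseteq B'}\prod_{e\in S}\Big(\frac1{q_e}-1\Big)\le\sum_{S\subseteq B'}\frac1{C^{|S|}\lambda(S)} .$$

Multiply by $\nu(\gamma)\nu(\gamma')$ and sum over pairs. The first term contributes at most $V(\beta)$. For each $y\neq\beta$, extend the sum of the second term to all pairs whose chains contain $y$. It then contributes at most $V(y)/(K\mu_\beta(y))$. ∎

## Appendix B: Lemmas for Theorem 1

**Lemma 3.** Let $k<n$, suppose that $M_k\le1$ everywhere, and let $\Lambda=\max M_{k+1}$. Then (6) holds for all $\beta$ and $x$.

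*Proof.* Let $W=M_{k+1}(\beta,x)$, which we may assume to be positive. Write $\phi'=\phi_{k+1}$ and

$$\psi(\ell)=\frac{\phi_k(\ell)}{\phi'(\ell)}=\Big(1+\frac\ell{2n}\Big)^2 .$$

The function $\phi'$ is nondecreasing, and

$$\phi'(\ell+\ell')\le\phi'(\ell)\phi'(\ell'),\qquad \phi'(\ell)\le3^\ell,\qquad \sum_{\ell\ge0}\frac1{\psi(\ell)}\le2n+1. \tag{7}$$

On the lineages in the sum defining $W$, put

$$\nu(\gamma)=\mu_\beta(\gamma)\,\phi'\big(d_{k+1}(\beta,\gamma,x)\big)/W .$$

Let $z(\gamma)$ be a token with the shortest chain among the tokens $z\preceq\gamma$ with $z\Rightarrow_kx$. By the choice of parents, this chain is a shortest $k$-parse of $(\beta,\gamma,x)$. We now bound the quantities $V(y)$ of Lemma 2.

*(i) Cutting a lineage into gaps.* Fix a token $y$ and a set $S=\{e_1,\dots,e_r\}$, listed in time order. Let $\gamma$ be counted in $\nu(y,S)$. Put $y_0=y$, and let $y_i$ be the prefix of $\gamma$ whose last contact is $e_i$. For $i<r$, let $\gamma_i$ be $y_{i+1}$ without its last contact, and let $x_i=e_{i+1}^-$. Put $\gamma_r=\gamma$ and $x_r=x$. We call $(y_i,\gamma_i,x_i)$ the $i$th *gap*.

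Let $\ell_i$ be the number of chain tokens $z$ with $y_i\prec z\preceq\gamma_i$. These tokens give a $k$-parse of the gap, and a shorter one would shorten the whole parse. Therefore

$$\ell_i=d_k(y_i,\gamma_i,x_i).$$

Let $j=j(\gamma,S)$ be the first index of a gap with the most contacts. There are fewer than $2^{k+1}$ contacts in all, so every other gap has fewer than $2^k$. Put

$$\ell'=d_{k+1}(y_j,\gamma_j,x_j),\qquad P(\gamma,S)=\prod_{i\ne j}\psi(\ell_i).$$

Every $k$-parse is a $(k+1)$-parse. Replacing the part in gap $j$ by a shortest $(k+1)$-parse gives

$$d_{k+1}(\beta,\gamma,x)\le|R(y)|+r+\ell'+\sum_{i\ne j}\ell_i .$$

By (7),

$$\nu(\gamma)P(\gamma,S)\le\frac{3^r\phi'(|R(y)|)}{W}\,\mu_\beta(\gamma)\,\phi'(\ell')\prod_{i\ne j}\phi_k(\ell_i). \tag{8}$$

*(ii) Summing over lineages.* By (1),

$$\mu_\beta(\gamma)\le\mu_\beta(y)\,\lambda(S)\prod_{i=0}^r\mu_{y_i}(\gamma_i).$$

Fix $j$ and sum (8) over the gaps, from the last to the first. Whatever the preceding prefix is, gap $j$ contributes at most $M_{k+1}(y_j,x_j)\le\Lambda$. Each other gap contributes at most $M_k(y_i,x_i)\le1$. There are $r+1$ values of $j$, so

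$$\sum_\gamma\nu(\gamma)P(\gamma,S)\le(r+1)3^r\,\frac\Lambda W\,\phi'(|R(y)|)\,\mu_\beta(y)\,\lambda(S), \tag{9}$$

where $\gamma$ ranges over the lineages counted in $\nu(y,S)$.

*(iii) Summing over sets.* Now fix $\gamma$, $y$ and $r$. An $r$-element set $S\subseteq R(\gamma)\setminus R(y)$ is determined by $j$ and $(\ell_i)_{i\ne j}$, because the sum of all the $\ell_i$ is fixed. By (7),

$$\sum_{|S|=r}\frac1{P(\gamma,S)}\le(r+1)(2n+1)^r. \tag{10}$$

The Cauchy–Schwarz inequality gives

$$\nu(y,S)^2\le\Big(\sum_\gamma\nu(\gamma)P(\gamma,S)\Big)\Big(\sum_\gamma\frac{\nu(\gamma)}{P(\gamma,S)}\Big).$$

Apply (9) to the first factor, divide by $C^r\lambda(S)$, and sum over $S$ using (10). Since $3(2n+1)/C=1/22$,

$$\sum_{|S|=r}\frac{\nu(y,S)^2}{C^r\lambda(S)}\le\frac{(r+1)^2}{22^r}\,\frac\Lambda W\,\phi'(|R(y)|)\,\mu_\beta(y)\,\nu(y,\emptyset).$$

We have $\sum_{r\ge1}(r+1)^222^{-r}<1/4$ and $\phi'(|R(y)|)\le(H+1)^{2n}$. For $y=\beta$, the term $r=0$ of $V(\beta)$ is exactly $1$, and $\phi'(0)=1$. Hence

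$$V(\beta)\le1+\frac{\Lambda}{4W},\qquad 
\frac1K\sum_{y\ne\beta}\frac{V(y)}{\mu_\beta(y)}\le\frac{5H(H+1)^{2n}}{4K}\cdot\frac\Lambda W=\frac{\Lambda}{4W}.$$

*(iv) From a lucky token to a visit.* Put $w=W/\Lambda\in(0,1]$. By Lemma 2, one trial has no lucky $z(\gamma)$ with probability at most $1/(1+2w)$. The $m$ trials use independent worlds and coins. So some trial has a lucky $z(\gamma)$ with probability at least

$$1-(1+2w)^{-m}\ge(1-3^{-m})w, \tag{11}$$

where the inequality follows from concavity in $w$.

On this event, select one such trial and token, using only the worlds and coins of level $k+1$. Its chain has at most $H+1$ tokens. Regard the sub-run of each token as defined whether or not that token is created. These sub-runs use lower-level worlds and fresh coins, so they are independent of the selection.

Each sub-run visits the next point of the parse with probability at least $1-\epsilon_k$. If they all do, the tokens of the chain are created one after another, and $x$ is visited. By a union bound,

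$$\mathbb P(\Pi_{k+1}(\beta)\text{ visits }x)\ge(1-3^{-m})\big(1-(H+1)\epsilon_k\big)w\ge(1-\epsilon_{k+1})w .$$

∎

**Lemma 4.** The expected number of transmissions to $v$ in a run of $\Pi_k(\beta)$, including its sub-runs, is at most $(mK(H+1))^k\,G_\beta(v)$.

*Proof.* Put $A_k=(mK(H+1))^k$. The claim is trivial for $k=0$. Consider one trial of $\Pi_{k+1}(\beta)$. Only lucky tokens are created, so by (4) step 3 makes at most $KG_\beta(v)$ transmissions to $v$ in expectation.

The sub-run of a token is independent of whether that token is lucky. By induction, the sub-runs contribute at most

$$\sum_zK\mu_\beta(z)\,A_kG_z(v)\le KHA_kG_\beta(v),$$

since a lineage has at most $H$ proper prefixes. The $m$ trials together contribute at most $mK(1+HA_k)G_\beta(v)\le A_{k+1}G_\beta(v)$. ∎

Taking $k=n$ and $\beta=\emptyset$ gives the overhead in Theorem 1, because $mK(H+1)\le5m(H+1)^{2n+2}$.

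## Appendix C: Proof of Theorem 2

Take $C=\lceil5(1+gH)\rceil$ and $K=5H$. Every lineage is a token, the root is $\emptyset$, and parents are obtained by deleting the last contact. The holder of a token sends each child whose last contact is open and whose coin shows heads. Thus exactly the lucky tokens are created. We perform $m'$ trials in separate worlds. By (4), the overhead is at most $5m'H$.

Fix $x=(v,t)$ with $p=p_v(t)>0$. On the lineages ending at $x$, let $\nu=\mu/p$ and $z(\gamma)=\gamma$. For a token $y$ and $S=\{e_1,\dots,e_r\}$, cut into gaps as in Appendix B. Let $c(S)$ be the number of nonempty gaps among the first $r$. This depends only on $y$ and $S$, because lineages do not revisit nodes.

Each of these nonempty gaps ends at a node from which $\pi$ copies. Summing over the gaps from the last to the first, we obtain from (1), (2) and the definition of $g$ that

$$\nu(y,S)\le\mu(y)\lambda(S)g^{c(S)}/p .$$

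Along a fixed lineage, the next element of $S$ has one possible position that leaves an empty gap, and at most $H$ others. Hence the sum of $g^{c(S)}$ over its $r$-element sets is at most $(1+gH)^r$. It follows that

$$\sum_{|S|=r}\frac{\nu(y,S)^2}{C^r\lambda(S)}\le5^{-r}\,\frac{\mu(y)\,\nu(y,\emptyset)}{p}.$$

Thus $V(\emptyset)\le1+1/(4p)$, and the second term in Lemma 2 is at most $5H/(4Kp)=1/(4p)$. Each trial fails with probability at most $1/(1+2p)$. As in (11), the delivery probability is at least $(1-3^{-m'})p\ge(1-\epsilon)p$. ∎

## Appendix D: Proof of Theorem 3

The notation here is local to this appendix. The argument adapts the classical survival estimate for critical branching processes [14].

*The network.* Let $\lambda=1/(2sL)$ and $M=\lceil2\lambda^{-2}\ln L\rceil$. Build a tree of *hubs* and *helpers*. The source is the hub of level $0$. Each hub of level $l<L$ has $M$ helpers, and each helper has one child, which is a hub of level $l+1$.

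In slot $2l+1$, a hub of level $l<L$ meets each of its helpers with probability $\lambda$. In slot $2l+2$, each of these helpers meets its child with probability $\lambda$. In slot $2L+1$, every hub of level $L$ meets a further node $d$ surely. The non-source hubs are the relays.

*The policy.* The current hub copies to every helper that it meets. Among the children met by those helpers, exactly one receives a copy and becomes the current hub. The last hub copies to $d$. A stage fails with probability $(1-\lambda^2)^M\le L^{-2}$. So $d$ is served with probability at least $1-1/L$, using at most $L$ relay copies. Also $g\le\lambda$.

*The bound.* Consider a local protocol at speed $s$ that serves $d$ with probability $p>0$. Include all of its coins in a seed drawn at the start. For a hub $h$ of level $l<L$, condition on the seed and on all meetings up to slot $2l+1$. Let $u_h$ be the conditional probability that a level-$L$ hub below $h$ receives the content. For a hub of level $L$, let $u_h$ indicate that it receives the content.

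Let $U_l=\mathbb E\sum_hu_h$, summed over level $l$, and let $n_l$ be the expected number of holders among those hubs. Only holders have $u_h>0$. Hence $U_l\le n_l$ and, by Cauchy–Schwarz, $\mathbb E\sum_hu_h^2\ge U_l^2/n_l$.

During slots $2l+2,\dots,2L$, the nodes in one helper's subtree meet only each other. The successes through the different helpers of $h$ are therefore conditionally independent. Their probabilities $w_i$ are at most $\rho:=s\lambda=1/(2L)$. From $1-u_h=\prod_i(1-w_i)$ we get

$$\sum_iw_i\ge-(1-\rho)\ln(1-u_h)\ge(1-\rho)\Big(u_h+\frac{u_h^2}{2}\Big).$$

Each $w_i$ is the conditional expectation of $u$ at the corresponding child. Put $V_l=U_l/(1-\rho)^l$, so that $U_l\le V_l\le2U_l$. Summing over $h$ and taking expectations gives $V_{l+1}\ge V_l\,(1+U_l/(2n_l))$. Hence

$$\frac1{V_l}-\frac1{V_{l+1}}\ge\frac{U_l}{3n_lV_l}\ge\frac1{6n_l}.$$

Also $1/V_L\ge1/(6n_L)$ and $p\le V_0\le V_1$. Therefore

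$$\frac1p\ge\sum_{l=1}^L\frac1{6n_l}\ge\frac{L^2}{6\sum_{l=1}^Ln_l}.$$

An emulation has $p\ge(1-\epsilon)(1-1/L)$ and $\sum_{l=1}^L n_l\le AL$. Thus $A\ge(1-\epsilon)(L-1)/6$, as claimed. ∎

## Appendix E: Proof of Theorem 4

The notation is again local.

*The network.* Put $J=32s^3$, $R=\lceil2J^2A\rceil$ and $M=R^{2J}$. Besides the source, there are $M$ nodes $w$, and nodes $y_i$, $z_{iw}$ and $d_i$ for $1\le i\le J$. The possible meetings are as follows.

| Slot | Pair | Probability |
|---|---|---|
| 1 | source and $y_i$ | $R^{-i}$ |
| 2 | $y_i$ and $w$ | $R^{2i}/M$ |
| 3 | $w$ and $z_{iw}$ | $1$ |
| 4 | $z_{iw}$ and $d_i$ | $R^{-2i}$ |

*The policy.* The policy copies whenever it can in slots 1, 2 and 4, breaking ties arbitrarily. In slot 3, a node $w$ that received its copy from $y_i$ copies only to $z_{iw}$. Then $p_{z_{iw}}(4)\le R^i/M$.

With probability at least $R^{-i}/2$, the source meets $y_i$ and no other $y_j$. Given this, $d_i$ is served with probability $1-(1-1/M)^M\ge1/2$. Hence $p_{d_i}(4)\ge R^{-i}/4$.

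*The bound.* Suppose that a memoryless $(s,A,1/2)$-emulation exists, and condition on its table of biases. Write the probability that $y_i$ receives the content and offers it to $w$ as $s^2R^iu_{iw}/M$, where $u_{iw}\in[0,1]$. Let $b_{iw}$ be the probability that $w$, if it is a holder, copies to $z_{iw}$. Let $\langle\cdot\rangle$ denote the average over $w$ and over the table.

If $d_i$ is served, then either some $y_j$ with $j>i$ was met, or the content came through some $y_j$ with $j\le i$. A union bound gives

$$\frac{R^{-i}}8\le\sum_{j>i}sR^{-j}+\sum_{j<i}s^3R^{j-2i}+s^3R^{-i}\langle u_ib_i\rangle
\le R^{-i}\Big(\frac{4s^3}R+s^3\langle u_ib_i\rangle\Big).$$

Since $R\ge64s^3$, we obtain $\langle u_ib_i\rangle\ge1/(16s^3)=2/J$.

The decision of $w$ is independent of where its copy came from. For every $j$, the overhead bound at $z_{iw}$ therefore gives $s^2R^j\langle u_jb_i\rangle\le AR^i$. In particular, $\langle u_jb_i\rangle\le A/R$ for $j>i$.

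Put $v_i=u_ib_i\in[0,1]$. Bonferroni's inequality gives $\sum_iv_i\le1+\sum_{i<j}v_iv_j$, and $v_iv_j\le u_jb_i$. Averaging yields

$$2\le1+\frac{J^2A}{2R}\le\frac54,$$

a contradiction. ∎
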